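# Disconnecting graphs by removing vertices: all facets with right-hand side 2 and a sharp capacity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oosten, Rutten and Spieksma introduced a polytope $P(G,c)$ for the problem of deleting vertices from a graph $G$ so that every remaining component has at most $c$ vertices. For $c\ge4$ they determined its facets with integral coefficients and right-hand side 1. We determine all facets with coprime integral coefficients and right-hand side at most 2, for every graph with at least four vertices and every $c\ge2$. For an arbitrary right-hand side $r\ge1$, we prove that the facets are the same for all $c\ge r+2$, and that this threshold is best possible when $G$ has at least $r+2$ vertices. For every $c\ge2$, their coefficients lie between $-r$ and $r$, and for fixed $r$ they can be recognized in polynomial time.

*Keywords and Phrases:* facets, vertex separators, clique partitioning, polyhedral combinatorics.

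## 1 Introduction

Let $G=(V,E)$ be a graph and $c$ a positive integer, the *capacity*. Problem DG asks for a smallest set of vertices whose deletion leaves no component with more than $c$ vertices. It arises, for instance, when a constraint matrix is brought into bordered block diagonal form (Borndörfer, Ferreira and Martin, 1998).

Oosten, Rutten and Spieksma (2007) formulated DG with a variable $y_i$ for each vertex and a variable $x_{ij}$ for each pair of vertices, and studied the resulting polytope $P(G,c)$. Their Theorem 4 lists, for $c\ge4$, all facet-defining inequalities with integral coefficients and right-hand side 1. They also found several classes with right-hand side 2, among them the $K_{1,2}$, arrow and four-cycle inequalities. Ben-Ameur, Mohamed-Sidi and Neto (2015) investigated DG in the space of the vertex variables. Andres et al. (2026) characterized the canonical facets of the related multi-separator polytope. We know of no later classification of the facets of $P(G,c)$ by right-hand side.

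The closest earlier result concerns the clique partitioning polytope, which has neither vertex variables nor a capacity. Oosten, Rutten and Spieksma (2001) characterized its facets with right-hand side 1 or 2. For the capacitated version, classes of facets were given by Faigle, Schrader and Suletzki (1987) and Sørensen (2004, 2007).

We make three contributions, assuming throughout that $n=|V|\ge4$ and $c\ge2$, and that coefficients are coprime integers.

First, we list all facets of $P(G,c)$ with right-hand side 1 or 2, with necessary and sufficient conditions (Theorems 3 and 4). The facets with right-hand side 2 that involve vertex variables form just two families. For $c\ge4$, those without vertex variables turn out to be facets of the clique partitioning polytope, so that part of the list is covered by the 2001 characterization. We derive it again because the same argument settles $c=3$.

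Second, we show that the facets with right-hand side $r\ge1$ do not depend on $c$ once $c\ge r+2$, and that for $n\ge r+2$ no smaller threshold works (Theorem 1).

Third, we show that all coefficients of such a facet lie in $[-r,r]$ (Theorem 2), and that for fixed $r$ these facets can be recognized in polynomial time (Corollary 2).

Section 2 recalls the formulation. Section 3 contains the polyhedral results, section 4 their computational consequences, and section 5 the conclusions.

## 2 The formulation of DG

The polytope $P(G,c)$ is the convex hull of the $\{0,1\}$-vectors $(x,y)$ satisfying
$$
\begin{aligned}
x_{ij}+x_{ik}-x_{jk}&\le1 &&\text{for all distinct } i,j,k\in V,\\
\textstyle\sum_{j\ne i}x_{ij}&\le c-1 &&\text{for all } i\in V,\\
y_i+y_j-x_{ij}&\le1 &&\text{for all } ij\in E.
\end{aligned}
$$
We call these vectors *solutions*. A solution consists of a partition of $V$ into *blocks* of size at most $c$, encoded by $x$, and a set $Y=\{i: y_i=1\}$ in which adjacent vertices share a block. A block need not be connected or contained in $Y$. The zero vector and all unit vectors are solutions, so $P(G,c)$ is full-dimensional.

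We denote a solution by $Y$ followed by its blocks of size at least 2, omitting $Y$ when it is empty. Thus $(\{s,u\};sut)$ has the block $\{s,u,t\}$, and $(su,tv)$ has $Y=\emptyset$ and the blocks $\{s,u\}$ and $\{t,v\}$.

Let $[S]$ be the set of all pairs in $S$, and $[S:T]$ the set of pairs with one end in each of the disjoint sets $S,T$. Sums of variables are written $y(S)$, $x(H)$, $x[S]$ and $x[S:T]$. For a clique $D$ of $G$, and for $s\notin T$, put
$$
\kappa(D)=y(D)-x[D],\qquad \sigma(s,T)=x[s:T]-x[T].
$$
Since $m-\binom m2\le1$ for every integer $m\ge0$, the *clique inequality* $\kappa(D)\le1$ and the *two-partition inequality* $\sigma(s,T)\le1$ are valid.

We always write $f=a^Tx+b^Ty$ with $a,b$ integral. A facet-defining inequality $f\le r$ is scaled so that the coefficients of $f$ are coprime. If $r=0$, no coefficient is positive, and we have a nonnegativity constraint. From now on $r\ge1$.

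A *root* of $f\le r$ is a solution with $f=r$. A linear form $h$ *dominates* $f$ if each coefficient of $h$ is at least the corresponding coefficient of $f$. Finally, $\Gamma=\{ij:a_{ij}>0\}$ and $D(f)=\{i:b_i>0\}$.

## 3 Polyhedral results

Section 3.1 collects basic properties, and section 3.2 treats arbitrary right-hand sides. The lists for right-hand sides 1 and 2 are stated in section 3.3. The second list is proved in sections 3.4 and 3.5.

### 3.1 Properties of the facets of $P(G,c)$

**Lemma 1.** *Let $f\le r$ be facet-defining.*

*(i) Every variable equals 1 in some root, and $b\ge0$.*

*(ii) If $h\le r$ is valid and $h$ dominates $f$, then $h=f$.*

*(iii) If $r=2$, no integral linear form equals 1 at all roots. In particular, $f$ is not dominated by $h_1+h_2$, where $h_1\le1$ and $h_2\le1$ are valid and integral.*

**Proof.** The only hyperplane containing all roots is $f=r$, which is not a coordinate hyperplane. This gives the first part of (i), and (ii) follows. Removing a vertex from $Y$ preserves feasibility, so $b\ge0$. A form as in (iii) would equal $f/2$, contrary to coprimality. If $h_1+h_2$ dominates $f$, then $h_1=1$ at all roots. □

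To prove that a valid inequality $f\le r$ defines a facet, it suffices to show that a linear form $g$ vanishing at all roots is zero. In such proofs $g$ always denotes this form, $g_{ij}$ its coefficient of $x_{ij}$, and $g_i$ its coefficient of $y_i$.

A variable can be *switched* in a root if changing that variable alone from 0 to 1 gives another root. Its coefficient in $g$ is then zero. If $b=0$, every $y_i$ can be switched in any root with $Y=\emptyset$, so in that case we ignore the $y$-variables.

**Lemma 2.** *Suppose that $a^Tx\le1$ is valid and $\Gamma\ne\emptyset$. Then $a=1$ on $\Gamma$, and any two edges of $\Gamma$ meet. If $c\ge3$, then $\Gamma$ is a star $[s:T]$ and $a\le-1$ on $[T]$.*

**Proof.** Evaluate $a^Tx$ at one pair, at two disjoint pairs, and at one block of size 3. The last evaluation excludes triangles in $\Gamma$ and gives the bound on $[T]$. □

The next inequality is the circuit inequality of Faigle et al. (1987). We include a short proof. Cycles on $V$ are cycles of the complete graph, not necessarily of $G$.

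**Lemma 3.** *If $Q$ is a cycle on $c+1$ vertices of $V$, then $x(Q)\le c-1$ defines a facet of $P(G,c)$.*

**Proof.** The cycle does not fit in one block, so at least two of its edges have $x_e=0$. This proves validity.

Splitting the vertices of $Q$ into two nonempty arcs gives a root. Hence the sum $\delta(I)$ of the $g_{ij}$ between an arc $I$ and its complementary arc does not depend on $I$. For a chord $ij$, let $I$ be the interior of an arc from $i$ to $j$. Then
$$
-2g_{ij}=\delta(I\cup\{i,j\})+\delta(I)-\delta(I\cup\{i\})-\delta(I\cup\{j\})=0 .
$$
So any $c-1$ edges of $Q$ have $g$-sum zero, and $g=0$ on $Q$. An arc may be a single vertex, so every pair with an end outside the cycle can be switched. □

### 3.2 Ties between different capacities

Call a solution *$r$-small* if its blocks have at most $r+2$ vertices, and at most $2r+2$ vertices lie in $Y$ or in a block of size at least 2. The proof of the next lemma uses greedy merging, which is familiar as a clustering heuristic (see Keuper et al., 2015).

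**Lemma 4.** *Let $f$ be integral and let $r\ge1$ be an integer.*

*(i) If some solution violates $f\le r$, then some $r$-small solution does.*

*(ii) If $f\le r$ is valid, then every root is an affine combination of $r$-small roots.*

**Proof.** Fix a solution $z$ with vertex set $Y$. Add a new element $o_K$ to each block $K$, and let $\Pi$ be the partition formed by the sets $K\cup\{o_K\}$. For a refinement $\Lambda$ of $\Pi$, define $z(\Lambda)$ as follows:

- $x_{ij}=1$ if and only if $i$ and $j$ lie in the same class of $\Lambda$;
- for $i\in K$, $y_i=1$ if and only if $i\in Y$ and $i$ lies in the same class as $o_K$.

Two adjacent vertices of $Y$ belong to the same $K$. If both have $y=1$ in $z(\Lambda)$, both lie in the class of $o_K$. Hence $z(\Lambda)$ is a solution. Also $z(\Pi)=z$.

Call two classes $L,L'$ of $\Lambda$ *mergeable* if they lie in the same class of $\Pi$. Let $d(L,L')$ be the increase of $z(\Lambda)$ when they are merged. Each variable that is 1 in $z$ and 0 in $z(\Lambda)$ occurs in exactly one of these vectors. Therefore
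$$
z=z(\Lambda)+\sum_{\{L,L'\}\text{ mergeable}}d(L,L').\tag{1}
$$

Start with the partition into singletons, for which $z(\Lambda)=0$. As long as some mergeable pair has $f(d(L,L'))>0$, merge it. By integrality, each step raises $f$ by at least 1. When the process stops, (1) gives $f(z(\Lambda))\ge f(z)$.

After any $m$ merges, classes have at most $m+1$ elements, and at most $2m$ elements lie in classes that are not singletons. So $z(\Lambda)$ is $r$-small when $m\le r+1$.

(i) Let $f(z)>r$. Either the process makes an $(r+1)$-st step, after which $f\ge r+1$, or it stops earlier with $f\ge f(z)$. In both cases we obtain an $r$-small violating solution.

(ii) Let $f(z)=r$. By validity, the process stops after at most $r$ steps, and then $f(z(\Lambda))=r$. By (1), $f(d(L,L'))=0$ for every mergeable pair. Thus $z(\Lambda)$ and all the vectors $z(\Lambda)+d(L,L')$ are $r$-small roots, and (1) expresses $z$ as an affine combination of them. □

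**Theorem 1.** *Let $r\ge1$ and $c,c'\ge r+2$. An integral inequality $f\le r$ is valid for $P(G,c)$ if and only if it is valid for $P(G,c')$. It is facet-defining for $P(G,c)$ if and only if it is facet-defining for $P(G,c')$. If $n\ge r+2$, both statements fail for $c=r+1$ and $c'=r+2$.*

**Proof.** The two polytopes have the same dimension and the same $r$-small solutions, so Lemma 4 gives both equivalences. A circuit inequality on $r+2$ vertices has right-hand side $r$. It defines a facet of $P(G,r+1)$ by Lemma 3, and it is not valid for $P(G,r+2)$. □

**Corollary 1.** *Let $a$ be integral, $r\ge1$ and $c\ge r+2$. Then $a^Tx\le r$ defines a facet of $P(G,c)$ if and only if it defines a facet of the clique partitioning polytope on $V$.*

**Proof.** By Theorem 1 we may assume $c\ge n$. The $x$-parts of the solutions are then all partitions of $V$, and the $y$-variables can be switched. □

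Lemma 3 of Oosten et al. (2007) transfers a clique partitioning facet to $P(G,c)$ when $c$ is at least a number $k_a^{\rm cpp}$, which is defined by a minimum over sets of affinely independent roots. Lemma 4(ii), applied with $Y=\emptyset$, shows that always $k_a^{\rm cpp}\le r+2$.

**Theorem 2.** *If $f\le r$ is facet-defining for $P(G,c)$, then $0\le b_i\le r$ and $-r\le a_{ij}\le r$ for all $i,j$.*

**Proof.** The unit vectors give the upper bounds, and $b\ge0$ by Lemma 1. Take a root with $x_{ij}=1$, and let $K$ be the block containing $i$ and $j$. Let $f_K$ be the contribution to $f$ of the vertices and pairs inside $K$. Setting all other variables to 0 gives a solution, so $f_K\le r$.

In the notation of Lemma 4, split $K\cup\{o_K\}$ into $L\ni i$ and $L'\ni j$, placing the other elements independently and uniformly at random. The result is a solution, so $f(d(L,L'))\ge0$. The expectation of $f(d(L,L'))$ is $(f_K+a_{ij})/2$. Hence $a_{ij}\ge-f_K\ge-r$. □

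### 3.3 The facets with right-hand side 1 or 2

For $c\ge4$, the following list is that of Oosten et al. (2007, Theorem 4).

**Theorem 3.** *The facet-defining inequalities of $P(G,c)$ with right-hand side 1 are exactly the following:*

- *$\kappa(D)\le1$, for every nonempty clique $D$ of $G$;*
- *if $c\ge3$, the inequalities $\sigma(s,T)\le1$ with $|T|\ge2$;*
- *if $c=2$, the inequalities $x[s:V\setminus\{s\}]\le1$, and $x[S]\le1$ with $|S|=3$.*

**Proof.** Let $f\le1$ be facet-defining. Suppose first that $D=D(f)\ne\emptyset$. Any partition can be combined with $Y=\{i\}$, so $b=1$ on $D$ and $a\le0$. Taking $Y=\{i,j\}\subseteq D$ shows that $D$ is a clique and that $a\le-1$ on $[D]$. By Lemma 1(ii), $f=\kappa(D)$.

If $b=0$ and $c\ge3$, Lemmas 1 and 2 give $f=\sigma(s,T)$. Here $|T|\ge2$, because all roots of $x_{st}\le1$ satisfy $x_{sz}=x_{tz}$ for any third vertex $z$.

If $b=0$ and $c=2$, the $x$-parts of the solutions are the matchings of the complete graph on $V$. By Edmonds (1965), their convex hull is described by
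$$
x\ge0,\qquad x[s:V\setminus\{s\}]\le1\ \ (s\in V),\qquad x[S]\le\tfrac{|S|-1}{2}\ \ (|S|\ge3\text{ odd}).\tag{2}
$$
A facet-defining inequality with $b=0$ must therefore be one of these.

We turn to the converse. For $\kappa(D)$, every pair outside $[D]$ can be switched in a root $(\{i\})$ with $i\in D$. The roots $(\{i\})$ and $(\{i,j\};ij)$, for $i\in D$ and $j\in V\setminus\{i\}$, then give $g=0$.

For $\sigma(s,T)$, the roots $(st)$ and $(stt')$ give $g=0$ on $[s:T]\cup[T]$. Every other pair avoiding $s$ can be switched in some root $(st)$. The roots $(stz)$ then give $g_{sz}=0$ for $z\notin T$.

For $x[s:V\setminus\{s\}]\le1$, use the roots $(sv)$, in one of which any pair avoiding $s$ can be switched because $n\ge4$. The inequality $x[S]\le1$ is covered by Lemma 3. □

Our first family with right-hand side 2 comes in two versions. To treat them together, we define a *frame* $(W,F,k,\xi)$ to be one of the following.

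- The *$y$-frame*: $W=V$, $F=E$, $k=c$ and $\xi_i=y_i$.
- For $c\ge3$ and $s\in V$, the *$x$-frame at $s$*: $W=V\setminus\{s\}$, $F=[W]$, $k=c-1$ and $\xi_i=x_{si}$.

Within a frame, adjacency refers to the graph $(W,F)$. A set $Z\subseteq W$ is *admissible* if every component of the subgraph induced by $Z$ has at most $k$ vertices. The *inner pairs* of $Z$ are the pairs lying in one such component.

In any solution, the set $\{i:\xi_i=1\}$ is admissible and its inner pairs have $x_{ij}=1$. Conversely, an admissible set $Z$ can be *selected*. In the $y$-frame this means taking $Y=Z$ with the components of $Z$ as blocks. In an $x$-frame it means taking $Y=\emptyset$ and the block $Z\cup\{s\}$. All other blocks are singletons.

For disjoint $A,B\subseteq W$ and $H\subseteq[B]$, the *triple inequality* is
$$
2\xi(A)+\xi(B)-2x[A]-x[A:B]-x(H)\le2.\tag{3}
$$
We consider the following conditions.

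- **(T1)** Every vertex of $A$ is adjacent to all other vertices of $A\cup B$.
- **(T2)** $H$ contains an inner pair of every admissible triple in $B$, and $H$ is inclusionwise minimal with this property.
- **(T3)** $B$ is not the union of two, possibly empty, cliques of the graph $(B,H\cap F)$.
- **(T4)** If $k=2$ and $A=\emptyset$, then $B$ is not a triangle of $F$, and every $z\in W\setminus B$ forms an admissible triple with some two vertices of $B$.

Put $\varepsilon=0$ if $c=3$ and $\varepsilon=1$ if $c\ge4$.

**Theorem 4.** *Let $c\ge2$. The facet-defining inequalities of $P(G,c)$ with coprime integral coefficients and right-hand side 2 are exactly the following.*

*(a) The triple inequalities (3), in any frame, that satisfy (T1)–(T4).*

*(b) For $c\ge3$, the generalized arrow inequalities*
$$
y_s+y(U)-x[U]-x[s:U_1]+\sigma(s,T)-x[T:U_0]\le2.\tag{4}
$$
*Here $\{s\},U_0,U_1,T$ are disjoint, $U=U_0\cup U_1$, and $U\cup\{s\}$ is a clique of $G$. Moreover, $T\neq\emptyset$ and $|U_0|\ge2$.*

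*(c) For $c\ge3$, the twin inequalities*
$$
x[s:M]+x[t:N]-x([M]\cup[N])-\varepsilon x_{st}\le2.\tag{5}
$$
*Here $s\ne t$ and $M,N\subseteq V\setminus\{s,t\}$. Either $M=N$ and $|M|\ge3$, or $|M\cap N|\ge2$ and neither set contains the other.*

*(d) For $c\ge3$, the double-star inequalities*
$$
x_{st}+\sigma(s,B)+\sigma(t,C)-x[t:B_1]-x[s:C_1]-\varepsilon x[B_0:C_0]\le2.\tag{6}
$$
*Here $\{s\},\{t\},B_0,B_1,C_0,C_1$ are disjoint, $B=B_0\cup B_1$ and $C=C_0\cup C_1$. Either $|B_0|,|C_0|\ge2$, or all four sets $B_0,B_1,C_0,C_1$ are nonempty. If $c=3$, then $B_1=C_1=\emptyset$.*

*(e) For $c\ge3$, the inequalities $x(Q)-x(\bar Q)\le2$, where $Q$ is a five-cycle on $V$ and $\bar Q$ is its set of chords.*

*(f) For $c=3$, the inequalities $x(Q)\le2$, where $Q$ is a four-cycle on $V$. For $c=2$, the inequalities $x[S]\le2$ with $|S|=5$.*

The $K_{1,2}$ and four-cycle inequalities of Oosten et al. (2007) are instances of (3) with $|B|=3$ and $|B|=4$. Their arrow inequality is (4) with $|T|=1$, $|U_0|=2$ and $U_1=\emptyset$. It needs only a triangle in $G$, where they assumed a $K_4$.

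For $c\ge4$, the $x$-frame version of (3) is of the kind called stable set inequalities by Oosten et al. (2001). Class (e), and the case $M=N$, $c\ge4$ of (c), are due to Grötschel and Wakabayashi (1990). For $c=3$, the inequalities with $b=0$ are related to the tree and multistar inequalities of Sørensen (2004, 2007), and our claim for them is the completeness of the list.

Notice that for $c=2$ and a triangle $B$ of $G$, the inequality $y(B)\le2$ is the sum of $\kappa(B)\le1$ and $x[B]\le1$. So the sufficient condition in Corollary 5 of Oosten et al. (2007) needs the exception made in (T4). Our proofs do not use that corollary.

### 3.4 The listed inequalities define facets

The next proof uses critical pairs in the manner of Chvátal (1975).

**Lemma 5.** *Under (T1) and (T2), inequality (3) is valid. Under (T1)–(T4), it defines a facet.*

**Proof.** Given a solution, let $Z=\{i\in A\cup B:\xi_i=1\}$. Suppose that $Z$ has $p\ge1$ vertices in $A$ and $m$ vertices in $B$. Then $Z$ is connected, and the left-hand side is at most $2p+m-p(p-1)-pm\le2$.

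Otherwise $Z\subseteq B$. Let $H'$ be the set of inner pairs of $Z$ that lie in $H$. By (T2), every triple in $Z$ contains a pair of $H'$. Deleting one end of each pair of $H'$ thus leaves at most two vertices, so $|Z|-|H'|\le2$. This proves validity.

Now assume (T1)–(T4). Let $R$ be the graph on $B$ whose edges are the pairs not in $H\cap F$. Selecting an edge of $R$ gives a root. By (T3), $R$ contains an odd cycle.

By minimality, each $ij\in H$ has a *witness* $l\in B$, meaning that $\{i,j,l\}$ is admissible and $ij$ is its only inner pair in $H$. Edges of $F$ in a triple are inner, so $il$ and $jl$ are edges of $R$. Hence $R$ is connected.

*Step 1: $g_{ij}=0$ for every pair $ij\in[W]$ with coefficient 0 in (3).* If an edge of $R$ avoids $i$ and $j$, select it and switch $x_{ij}$. Since $R$ has a cycle, this covers all pairs with an end outside $B$.

So let $ij\in[B]\setminus H$, and suppose that all edges of $R$ meet $\{i,j\}$. If $A\neq\emptyset$, select one vertex of $A$ and switch $x_{ij}$. If one of the two ends, say $i$, has a non-neighbour $l\in B$, select $\{i,l\}$. All blocks are then singletons, and we can switch $x_{ij}$.

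In the remaining case, $A=\emptyset$ and $B$ is a clique of $F$, because non-adjacent pairs are edges of $R$. An odd cycle of $R$ has at most four edges, so it is a triangle. This triangle contains no pair of $H$, so it is not admissible, and $k=2$. But then no triple in $B$ is admissible, $H=\emptyset$, and $R$ is complete. This forces $|B|=3$, contrary to (T4).

*Step 2: $g$ vanishes on the support of (3).* By Step 1, selecting an edge $ij$ of $R$ shows that the coefficients of $\xi_i$ and $\xi_j$ in $g$ sum to zero. As $R$ is connected and not bipartite, they all vanish on $B$.

Selecting $\{i\}$ with $i\in A$, and then $\{i,j\}$ with $j\in A\cup B$, handles the variables that involve $A$. Selecting $ij\in H$ together with its witness gives $g_{ij}=0$.

*Step 3: the coefficient of $\xi_z$ vanishes for $z\in W\setminus(A\cup B)$.* It suffices to find a root that selects a set consisting of $z$ and vertices of $A\cup B$. If $A\ne\emptyset$, select $z$ and one vertex of $A$. Otherwise we need $ij\in[B]\setminus H$ with $\{i,j,z\}$ admissible.

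If $k\ge3$, any pair outside $H$ will do. To find one, take an edge of $R$. If it lies in $H$, it is a non-adjacent inner pair of its witness triple. The other two pairs of that triple are then in $F$, and hence not in $H$.

If $k=2$, take an admissible triple $\{i,j,z\}$ from (T4). Such a triple has at most one edge. If $ij\in H$, then $ij\in F$, and neither $z$ nor the witness $l$ of $ij$ is adjacent to $i$. So $\{i,l,z\}$ is admissible and $il\notin H$. □

In the next three lemmas, validity holds without the conditions on the sizes of the sets or on their containment.

**Lemma 6.** *For $c\ge3$, inequality (4) is valid. Under the conditions in (b), it defines a facet.*

**Proof.** If $y_s=0$, the left-hand side is at most $\kappa(U)+\sigma(s,T)$. If $y_s=1$, then $y_u\le x_{su}$ for $u\in U$, and the left-hand side is at most $1+\sigma(s,T\cup U_0)$. Both bounds are at most 2.

Let $t,t'\in T$, $u,u'\in U$ and $j,j'\in U_0$. The roots $(\{v\};st)$, for $v\in U\cup\{s\}$, give a number $\beta$ with $g_v=\beta$ and $g_{st}=-\beta$. The roots $(\{u,u'\};uu',st)$ give $g_{uu'}=-\beta$, and the roots $(\{s,j\};sj)$ give $g_{sj}=-2\beta$. At the root $(\{s,j,j'\};sjj')$ we get $3\beta-4\beta-\beta=0$, so $\beta=0$.

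Next, $(\{s\};stt')$ gives $g_{tt'}=0$. For $u\in U_1$, we can switch $x_{ut}$ in $(\{s,j\};sj)$. The root $(\{s,u\};sut)$ gives $g_{su}+g_{ut}=0$ for every $u\in U$, and one of the two terms is already known to vanish. The root $(\{s,t\};st)$ gives $g_t=0$.

Finally, let $z\notin\{s\}\cup U\cup T$. Every pair $zv$ with $v\ne s$ can be switched in $(\{s\};st)$ or in $(\{s,j\};sj)$. The roots $(\{s\};stz)$ and $(\{s,z\};stz)$ then give $g_{sz}=g_z=0$. □

**Lemma 7.** *For $c\ge3$, inequality (5) is valid. Under the conditions in (c), it defines a facet. It does not define a facet if one of $M,N$ properly contains the other.*

**Proof.** Blocks containing neither $s$ nor $t$ contribute at most 0. If $s$ and $t$ lie in different blocks, each of these contributes at most 1. Suppose that they share a block. For $c=3$, it has at most one further vertex and contributes at most 2. For $c\ge4$, let it contain $p$, $m$ and $m'$ vertices of $M\cap N$, $M\setminus N$ and $N\setminus M$, respectively. It contributes
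$$
-1+2p-\tbinom p2+(1-p)(m+m')-\tbinom m2-\tbinom{m'}2.\tag{7}
$$
This is at most 1 for $p=0$, and at most $-1+2p-\binom p2\le2$ for $p\ge1$. So (5) is valid.

Suppose that $N\subsetneq M$ and $u\in M\setminus N$. Consider a solution with $x_{tu}=1$. If the block of $t$ does not contain $s$, it contributes at most 0, since $u$ cancels the gain from each vertex of $N$. If it contains $s$, it contributes 1 when $c=3$. When $c\ge4$ it contributes at most 1, by (7) with $m\ge1$ and $m'=0$. So no root has $x_{tu}=1$, and (5) does not define a facet.

Under the conditions in (c), we have $|M|,|N|\ge3$. The roots $(su,tv)$, with $u\in M$, $v\in N$ and $u\ne v$, give $g=\beta$ on $[s:M]$ and $g=-\beta$ on $[t:N]$ for some $\beta$. The roots $(suu',tv)$ and $(su,tvv')$ give $g=-\beta$ on $[M]$ and $g=\beta$ on $[N]$. Since $[M]\cap[N]\ne\emptyset$, we get $\beta=0$.

For $u,u'\in M\cap N$, the root $(stu)$ if $c=3$, or $(stuu')$ if $c\ge4$, gives $g_{st}=0$. Every remaining pair that avoids $s$ and $t$ has at most one end in $M$ and at most one in $N$, so it can be switched in some root $(su,tv)$.

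It remains to treat $g_{sz}$ for $z\notin M$, and symmetrically $g_{tz}$ for $z\notin N$. Use the root $(suz,tv)$ with $v\in M\cap N$ and $u\in M\setminus\{v\}$. If $z\in N$, choose $u\in M\setminus N$, which is possible because then $M\ne N$. □

**Lemma 8.** *For $c\ge3$, inequality (6) is valid. Under the conditions in (d), it defines a facet.*

**Proof.** If $x_{st}=0$, the left-hand side is at most $\sigma(s,B)+\sigma(t,C)$. If $x_{st}=1$ and $c=3$, at most one further vertex joins $s$ and $t$. If $x_{st}=1$ and $c\ge4$, then $x_{sv}=x_{tv}$ for all other $v$, and the left-hand side is at most $1+\sigma(s,B_0\cup C_0)$. In each case it is at most 2.

Under the conditions in (d), we have $|B|,|C|\ge2$. Let $u,u'\in B$ and $v,v'\in C$. The roots $(su,tv)$, $(suu',tv)$ and $(su,tvv')$ give $g=\beta$ on $[s:B]\cup[C]$ and $g=-\beta$ on $[t:C]\cup[B]$ for some $\beta$. Every pair that avoids $s,t$ and has coefficient 0 in (6) can be switched in some root $(su,tv)$. For $z$ outside $\{s,t\}\cup B\cup C$, the roots $(suz,tv)$ and $(su,tvz)$ then give $g_{sz}=g_{tz}=0$.

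We claim that $g_{tu}=0$ for $u\in B_0$. If $c=3$ or $C_1\ne\emptyset$, some $v\in C$ has $uv$ outside the support of (6), and we use the root $(su',tvu)$. Otherwise $c\ge4$ and there is a second vertex $u'\in B_0$. We then compare the roots $(stu')$ and $(stuu')$. Symmetrically, $g_{sv}=0$ for $v\in C_0$.

For $u\in B_0$ and $v\in C_0$, the roots $(stu)$ and $(stv)$ now give $g_{st}+\beta=g_{st}-\beta=0$. So $g_{st}=\beta=0$, which finishes the case $c=3$. For $c\ge4$, the roots $(stuv)$ with $u\in B_0$ or $v\in C_0$ give $g=0$ on $[B_0:C_0]$, $[t:B_1]$ and $[s:C_1]$. □

**Lemma 9.** *The inequalities in (e) and (f) define facets.*

**Proof.** The four-cycle is covered by Lemma 3. The inequality $x[S]\le2$ is valid for $c=2$ by (2). For (e), add the five inequalities $\sigma(s,T)\le1$ in which $T$ consists of the two neighbours of $s$ on $Q$. This gives $2x(Q)-x(\bar Q)\le5$, so the integer $x(Q)-x(\bar Q)$ is at most 2.

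In both cases, any two disjoint edges of a five-cycle with positive coefficients form a root. Disjointness among its five edges is again a five-cycle, so $g$ vanishes on these edges. This covers $Q$ in (e) and all of $[S]$ in (f). In (e), a block consisting of three consecutive vertices, together with the opposite edge, gives $g=0$ on $\bar Q$. Each of the five vertices is a singleton in some root, so all remaining pairs can be switched. □

### 3.5 There are no other facets

**Proof of Theorem 4.** By Lemmas 5–9, the listed inequalities define facets, and each has a coefficient equal to 1. Conversely, let $f\le2$ be facet-defining. By Lemma 1, $b\ge0$, and $f$ equals any form $h$ that dominates it and for which $h\le2$ is valid. We distinguish four cases.

**Case 1.** *Either $a\le0$, or $b=0$, $c\ge3$ and $\Gamma$ is a star with centre $s$.* Use the $y$-frame or the $x$-frame at $s$, respectively. Only variables $\xi_i$ have positive coefficients. Let $A$ and $B$ be the sets of $i$ for which this coefficient is 2 and 1.

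Selecting $\{i,j\}$ with $i\in A$ and $j\in A\cup B$ shows that (T1) holds, that $a\le-2$ on $[A]$, and that $a\le-1$ on $[A:B]$. Selecting an admissible triple in $B$ shows that one of its inner pairs has $a_{ij}\le-1$. So some set $H$ of such pairs satisfies (T2). The corresponding inequality (3) is valid and dominates $f$, so it is $f\le2$.

If (T3) fails, partition $B$ into cliques $X_1,X_2$ of $(B,H\cap F)$. Then $f$ is dominated by the sum of the two forms $\xi(A\cup X_m)-x[A\cup X_m]$, $m=1,2$. Each of them is a form $\kappa$ or $\sigma$, contrary to Lemma 1(iii).

Now let $k=2$ and $A=\emptyset$. If $B$ is a triangle of $F$, then $H=\emptyset$ and every root satisfies $\xi(B)-x[B]=1$, again contrary to Lemma 1(iii). For $z\in W\setminus B$, some root has $\xi_z=1$. It also has $\xi_i=\xi_j=1$ for two vertices $i,j\in B$, so $\{i,j,z\}$ is admissible. Thus (T4) holds, and we are in class (a).

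**Case 2.** *Both $D=D(f)$ and $\Gamma$ are nonempty.* Any partition can be combined with $Y=\{i\}$. Hence $b=1$ on $D$, the inequality $a^Tx\le1$ is valid, and Lemma 2 applies.

Two non-adjacent vertices of $D$, together with an edge of $\Gamma$ as a block, would give the value 3. So $D$ is a clique. Now take $ij\in[D]$ and $e\in\Gamma$. Let $Y=\{i,j\}$, and take the finest partition in which each of $ij$ and $e$ lies inside a block. This shows:

- (α) $ij\ne e$;
- (β) if $ij$ and $e$ are disjoint, then $a_{ij}\le-1$;
- (γ) if $c\ge3$ and $ij$ and $e$ share one vertex, then the three coefficients $a$ on their union sum to at most 0.

Suppose that $c=2$. Let $\Gamma'$ consist of $\Gamma$ and the pairs of $[D]$ that meet every edge of $\Gamma$. By (α), an edge of $\Gamma$ has at most one end in $D$, and all the added pairs contain this end. So any two pairs of $\Gamma'$ meet, and $x(\Gamma')\le1$ is valid. By (α) and (β), $\kappa(D)+x(\Gamma')$ dominates $f$, contrary to Lemma 1(iii).

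Hence $c\ge3$ and $\Gamma=[s:T]$, with $a\le-1$ on $[T]$. If $\Gamma$ is a single edge with an end in $D$, we call that end $s$.

Suppose that $s\notin D$. Then $|T|\ge2$ or $T\cap D=\emptyset$. So every pair of $[D]\setminus[T]$ is disjoint from an edge of $\Gamma$, and has coefficient at most $-1$ by (β). Pairs of $[D]\cap[T]$ have coefficient at most $-2$ by (γ). Thus $\kappa(D)+\sigma(s,T)$ dominates $f$, a contradiction.

Therefore $s\in D$, and $T\cap D=\emptyset$ by (α). Put $U=D\setminus\{s\}$, $U_0=\{u\in U:a_{su}=0\}$ and $U_1=U\setminus U_0$. Then $a\le-1$ on $[s:U_1]$ by (α), on $[U]$ by (β), and on $[T:U_0]$ by (γ). So $f$ is the left-hand side of (4), which equals
$$
\kappa(D)+\sigma(s,T\cup U_0)+x[U_0].
$$
Lemma 1(iii) gives $|U_0|\ge2$, and we are in class (b).

**Case 3.** *$b=0$ and $c=2$.* The inequality is one of (2), so it is $x[S]\le2$ with $|S|=5$.

**Case 4.** *$b=0$, $c\ge3$, and $\Gamma$ is nonempty and not a star.* By validity, $\Gamma$ contains no triangle and no three disjoint edges. Hence its largest matching has two edges. Validity also gives:

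(∗) If a path of $\Gamma$ with one or two edges is vertex-disjoint from another edge of $\Gamma$, then its edges have coefficient 1. If it has two edges, the pair formed by its ends has coefficient at most $-1$.

Suppose that $\Gamma$ is not bipartite. It then contains a five-cycle $Q$, and any further edge would create a triangle or three disjoint edges. So $\Gamma=Q$, and (∗) puts us in class (e).

Otherwise, by König's theorem, two vertices $s,t$ cover all edges of $\Gamma$. If possible, choose them with $st\in\Gamma$.

*Case 4.1: $st\in\Gamma$.* Then $\Gamma=\{st\}\cup[s:B]\cup[t:C]$, with $B$ and $C$ disjoint and nonempty. By (∗), $a=1$ on $[s:B]\cup[t:C]$ and $a\le-1$ on $[B]\cup[C]$.

If $a_{st}=2$, blocks of size 3 give $a\le-1$ on $[t:B]\cup[s:C]$. Then $\sigma(s,B\cup\{t\})+\sigma(t,C\cup\{s\})$ dominates $f$, which is impossible. So $a_{st}=1$.

For $c=3$, put $B_0=B$ and $C_0=C$. For $c\ge4$, put $B_0=\{u\in B:a_{tu}=0\}$ and $C_0=\{v\in C:a_{sv}=0\}$; the blocks $stuv$ then give $a\le-1$ on $[B_0:C_0]$. With $B_1=B\setminus B_0$ and $C_1=C\setminus C_0$, it follows in both cases that $f$ is the left-hand side of (6).

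If $B=\{u\}$, every root puts $s$ in a block with $t$ or $u$, since otherwise $f\le\sigma(t,C)\le1$. Then $\sigma(s,\{t,u\})=1$ at all roots, contrary to Lemma 1(iii). So $|B|\ge2$, and likewise $|C|\ge2$. This settles $c=3$.

Let $c\ge4$. If $B_0=\emptyset$, or if $|B_0|=1$ and $C_1=\emptyset$, then
$$
\sigma(s,B\cup\{t\})+\sigma(t,C\cup B_0)
$$
dominates $f$, which is impossible. Hence $B_0\ne\emptyset$, and $|B_0|=1$ forces both $C_1\ne\emptyset$ and, as $|B|\ge2$, $B_1\ne\emptyset$. The same holds with the roles of $B$ and $C$ exchanged. These are the conditions in (d).

*Case 4.2: no edge of $\Gamma$ covers all edges of $\Gamma$.* Then $\Gamma=[s:M]\cup[t:N]$, with $M$ and $N$ nonempty. Neither set is a one-element subset of the other, since such an element would form a covering edge with $s$ or $t$. So every edge of $\Gamma$ is disjoint from another, and $a=1$ on $\Gamma$.

First let $M=N=\{u,u'\}$, so that $\Gamma$ is a four-cycle. For $c=3$, we are in class (f). For $c\ge4$, the block $stuu'$ gives $a_{st}+a_{uu'}\le-2$. Then $f$ is dominated by one of
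$$
\sigma(s,M)+\sigma(t,M),\qquad \sigma(u,\{s,t\})+\sigma(u',\{s,t\}),
$$
or by their average. In each case one of these four forms $\sigma$ equals 1 at all roots, contrary to Lemma 1(iii).

In all other situations, $a\le-1$ on $[M]\cup[N]$. Indeed, let $u,u'\in M$. If $N\not\subseteq\{u,u'\}$, apply (∗) to the path $usu'$. Otherwise $N=\{u,u'\}$ and $M$ has a third vertex, and we apply (∗) to the path $utu'$. Pairs in $N$ are treated symmetrically.

If $|M\cap N|\le1$, then $\sigma(s,M)+\sigma(t,N)$ dominates $f$. The same is true if $c\ge4$ and $a_{st}=0$, because the blocks $stuu'$ then give $a\le-2$ on $[M\cap N]$. Both are impossible, so $|M\cap N|\ge2$ and $a_{st}\le-\varepsilon$. Thus $f$ is the left-hand side of (5).

By Lemma 7, neither of $M,N$ properly contains the other. If $M=N$, then $|M|\ge3$, as the four-cycle has been dealt with. So we are in class (c). □

## 4 Computational consequences

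Lemma 4 gives a test for validity and for facets that works for every right-hand side.

**Corollary 2.** *Fix $r\ge1$. Given $G$, $c\ge2$ and an integral inequality $f\le r$, one can decide in polynomial time whether it is valid for $P(G,c)$, and whether it defines a facet.*

**Proof.** There are $O(n^{2r+2})$ solutions that are $r$-small, and they can be enumerated in polynomial time. By Lemma 4, the inequality is valid if and only if they all satisfy it. If it is valid, it defines a facet if and only if the $r$-small roots have linear rank $n+\binom n2$. □

The restriction to fixed $r$ matters. For $c\ge r+2$, the inequality $x[s:B]-x(H)\le r$ is valid if and only if the graph $(B,H)$ has no stable set of size $r+1$. So testing validity is coNP-hard when $r$ is part of the input. Corollary 2 concerns recognition only, and we make no claim about separation.

## 5 Conclusions and summary

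For graphs with at least four vertices and all capacities $c\ge2$, we have determined the facets of $P(G,c)$ with right-hand side at most 2. At right-hand side 2, the graph $G$ enters only through the triple inequalities of the $y$-frame and the generalized arrow inequalities. For general $r$, the list of facets with right-hand side $r$ is constant from capacity $r+2$ onwards, and all its coefficients lie in $[-r,r]$. An explicit list for $r=3$ remains open. By Theorem 1, it would suffice to find it for $2\le c\le5$.
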